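\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\N{\mathcal{N}}
\newcommand\A{\mathcal{A}}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}

\title{Computational Cram\'er--Rao Bounds\\ for Learning Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment methods give consistent polynomial-time estimators for many latent
variable models, and a Newton step is commonly expected to make them
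statistically optimal. This work studies how much accuracy polynomial time can
actually deliver. In any regular model that can be simulated and has a pilot
estimator, every polynomial-time estimator is matched in mean squared error by a
polynomial-time one-step moment estimator. The Cram\'er--Rao bound is therefore
attainable exactly when the score can be approximated on typical observations.
We then determine the polynomial-time optimum, including its leading constant,
for random instances of noisy independent component analysis and of a topic
model with anchor words. Under the learning with errors assumption, a simple
moment estimator is within a factor $1+\eta$ of the best polynomial-time
estimator, while an exponential-time estimator is better by any prescribed power
of the dimension. The gap persists at every sufficiently large polynomial sample
size.
\end{abstract}

\section{Introduction}

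An estimator should be quick to compute, and it should waste none of the data.
For latent variable models the first goal is now well understood. Anandkumar,
Ge, Hsu, Kakade, and Telgarsky~\cite{AGHKT} showed that a single tensor
decomposition of low-order moments recovers spherical Gaussian mixtures, hidden
Markov models, topic models, and independent component analysis (ICA), provided
that the component vectors are linearly independent. For the second goal they
point to Le~Cam's device~\cite{LeCam} of taking one Newton step on the
likelihood from the moment estimate, which often gives an asymptotically optimal
estimator at little cost.

The Newton step requires the score, and in a latent variable model the score is
a posterior expectation. This is harmless when the hidden state takes few
values. In ICA and in mixed membership models, however, the hidden state is a
high-dimensional vector, and the step brings back the inference problem that the
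method of moments had avoided. One may still hope that another algorithm reaches
the optimal variance, particularly when it has so many samples that the
parameters are already known to high precision. We show that this hope is false
in general, and we identify the quantity that takes the place of the
Cram\'er--Rao bound.

\subsection{Contributions}

Our first result is that the method of moments, with general moment functions,
loses nothing among polynomial-time procedures (Theorem~\ref{thm:complete}).
Given any estimator as a black box, we construct a function of a single
observation whose empirical average yields an estimator of the same accuracy.
The best accuracy in polynomial time is thus the least variance of a suitably
normalized function that can be evaluated in polynomial time. It equals the
Cram\'er--Rao bound precisely when the score can be approximated on average
(Corollary~\ref{cor:score}).

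Our main result determines the best polynomial-time error in two non-degenerate
models (Theorem~\ref{thm:main}). The first is ICA with $k$ independent $\pm1$
sources and Gaussian noise. Each source is seen by a noisy sensor, and about
$k/\log k$ further sensors record random mixtures of the sources with small
noise variance $\sigma^2=k^{-2c}$. Let $v\in(0,1)$ be the mean squared error of
predicting a source from its own sensor. With $n$ samples, the optimal squared
error per mixing coefficient is
\[
 \frac{\sigma^2}{n}\quad\text{in exponential time},\qquad\qquad
 \frac{v}{1-v}\cdot\frac1n\quad\text{in polynomial time},
\]
each up to a factor $1\pm\eta$. Here $\eta$ may be any positive constant, $c$ any
large constant, and $n$ any large polynomial in $k$. The second value is
attained by a moment estimator. The lower bound covers all polynomial-time
algorithms and most mixing matrices, and assumes only the standard hardness of
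learning with errors (LWE). The second model is a topic model with anchor words.
There the optimal error is at most inversely proportional to the document
length, whereas the polynomial-time optimum does not depend on that length.

The lower bound has to overcome one main difficulty. Since $n$ may far exceed
$1/\sigma^2$, it is not enough to show that an observation is within
$1/\poly(k)$ in total variation of a less informative one. We must control
Fisher information itself, and we do so through an exact identity that reduces
it to a one-dimensional quantity.

\subsection{Related Work}

\subsubsection{Asymptotic Efficiency}

One-step estimators~\cite{LeCam}, general moment conditions~\cite{Hansen}, and
simulated moments~\cite{McFadden} are classical. Theorem~\ref{thm:complete} is
built on H\'ajek's projection~\cite{Hajek}. Its closest predecessor is
Klaassen's theorem~\cite{Klaassen} that an asymptotically linear estimator can
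be used to estimate its own influence function. Our version is non-asymptotic,
does not assume linearity, and tracks running time. Efficient estimators are
known for noiseless ICA in fixed dimension~\cite{ChenBickel}. Recent papers
compare score matching~\cite{Pabbaraju,Chewi} and tensor
estimators~\cite{Lopez} with maximum likelihood or the Cram\'er--Rao bound;
these comparisons concern particular estimators.

\subsubsection{Computational Lower Bounds}

Decatur, Goldreich, and Ron~\cite{DGR} obtained arbitrary polynomial gaps in
sample complexity for concept classes built from cryptographic primitives. In
sparse principal component analysis~\cite{BR} and high-dimensional
ICA~\cite{AY}, the known barriers concern the sample size at which estimation
becomes feasible. Gaps governed by the conditioning of a worst-case design are
known for sparse regression~\cite{ZWJ,GVV}. Sharp constants have been obtained
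for restricted classes of algorithms, such as low-degree
polynomials~\cite{MW}. We know of no earlier result that gives the leading
constant of the $1/n$ error, over all polynomial-time estimators, in a latent
variable model where it differs from the Cram\'er--Rao bound.

Posterior inference is known to be hard in various
settings~\cite{SontagRoy,GJPPX}, and lattice assumptions have been applied to
several problems with Gaussian inputs~\cite{BRST,GVV,VV}. From this literature
we borrow the passage between uniform variables modulo one and Gaussian
variables. The idea of replacing a random matrix by an indistinguishable
\emph{lossy} one is taken from lattice cryptography~\cite{GKPV,MP}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:complete} reduces
arbitrary estimators to moment estimators. Section~\ref{sec:models} presents the
two models, and Section~\ref{sec:optimal} gives their optimal errors.
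Section~\ref{sec:discussion} discusses the scope of the results. The longer
proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $a_+=\max\{a,0\}$. For positive densities $p_\theta$ with
$\theta\in\R^p$, the score and the Fisher information are
\[
 S_\theta=\nabla_\theta\log p_\theta,\qquad
 F_\theta=\E_\theta[S_\theta S_\theta^\top].
\]
The Cram\'er--Rao bound for $n$ times the mean squared error is
$\tr F_\theta^{-1}$. If $x$ is observed and $h$ is latent, then
\begin{equation}\label{eq:fisher}
 S_\theta(x)=\E_\theta[\nabla_\theta\log p_\theta(x,h)\mid x].
\end{equation}

Lower bounds on ``polynomial-time'' estimators hold for all randomized Boolean
circuits of polynomial size. Real numbers are read and sampled to polynomially
many bits, and we suppress the exponentially small errors that this causes. A
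quantity is \emph{negligible} if it decays faster than every inverse polynomial.

\begin{assumption}[LWE]\label{ass:lwe}
For every constant $c>0$ there is a modulus $q=q(d)\le\poly(d)$ such that, for
every $m\le\poly(d)$, polynomial-size circuits have negligible advantage in
distinguishing
\[
 (C,\ Cs/q+e \bmod 1)\qquad\text{from}\qquad(C,\ U).
\]
Here $C\in\Z_q^{m\times d}$, $s\in\Z_q^d$, and $U\in[0,1)^m$ are uniform,
$e\sim\N(0,d^{-2c}I)$, and all four are independent.
\end{assumption}

By Regev's reduction~\cite{Regev}, this holds unless polynomial-size quantum
circuits can approximate the shortest vector length in worst-case lattices
within a polynomial factor.

\section{Reduction to the Method of Moments}\label{sec:complete}

\subsection{Regular Models}

Let $\theta_0\in\R^p$ be the true parameter. A single number
$M\ge\max\{p,2\}$ measures regularity, and should be thought of as polynomial in
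the size of the model.

\begin{condition}[Regularity]\label{cond:reg}\leavevmode
\begin{enumerate}
\item On the ball $\|\theta-\theta_0\|\le1/M$, the map
$\theta\mapsto p_\theta\in L^1$ is twice continuously differentiable, with
$\E_\theta\|S_\theta\|^4\le M^4$ and $\int\|\nabla_\theta^2p_\theta\|\le M$.
\item A simulator draws from $p_\theta$ when given $\theta$ in this ball. Its
output at other $\theta$ is arbitrary.
\item For each $N_1\ge M$, a pilot estimator $\tilde\theta$ based on $N_1$
samples has $\E_{\theta_0}\|\tilde\theta-\theta_0\|^4\le M^4/N_1^2$.
\end{enumerate}
\end{condition}

By Jensen's inequality, it suffices to check the first item for the joint law of
$(x,h)$. The pilot is the role played by the tensor methods of~\cite{AGHKT}.

Call a function $f$ from observations to $\R^p$ \emph{$\eps$-calibrated} if
$\|\E_{\theta_0}[fS_{\theta_0}^\top]-I\|\le\eps$. This says that the Jacobian of
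$\theta\mapsto\E_\theta f$ at $\theta_0$ is nearly the identity. A
\emph{one-step moment estimator} computes $\tilde\theta$ from $N_1$ of its
$N=N_1+N_2$ samples, chooses $f$ using $\tilde\theta$, and applies it to the
remaining samples:
\begin{equation}\label{eq:onestep}
 \hat\theta=\tilde\theta+\frac1{N_2}\sum_{i=1}^{N_2}f(x_i)-\E_{\tilde\theta}f .
\end{equation}
Both $f$ and its expectation may be evaluated by simulation.

\subsection{The Reduction}

\begin{thm}\label{thm:complete}
Assume Condition~\ref{cond:reg}, and fix $\eta\in(0,1)$ and $\rho\in(0,1/M]$.
There is $n_0=\poly(M,1/\eta,1/\rho)$ such that the following holds. Let $\A$ be
any estimator that uses $n\ge n_0$ samples and satisfies
\[
 R:=\sup_{\|\theta-\theta_0\|\le\rho}n\,\E_\theta\|\A-\theta\|^2\le M .
\]
\begin{enumerate}
\item There is an $\eta$-calibrated $f$ with $\tr\Cov_{\theta_0}f\le R+\eta$.
Given $\theta_0$, it can be evaluated at any point to root mean square error
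$\delta$ with $\poly(n,1/\delta)$ operations and calls to $\A$ and the
simulator.
\item For every $N\ge n_0$ there is a one-step moment estimator, constructed
without knowledge of $\theta_0$, with
\[
 N\,\E_{\theta_0}\|\hat\theta-\theta_0\|^2\le R+\eta .
\]
It uses $\poly(n,N)$ operations and calls to $\A$, the simulator, and the pilot.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:complete}. The first part is a computational
Cram\'er--Rao bound: a polynomial-time estimator cannot improve on the least
variance of a calibrated polynomial-time function. In the second part, $N$ may
be much smaller than $n$. So whatever constant can be reached in polynomial time
at some large polynomial sample size can already be reached, up to $\eta$, at
$n_0$.

\subsection{Efficiency and Posterior Inference}

Let $\psi_\theta=F_\theta^{-1}S_\theta$. Each of $\psi_\theta$ and $S_\theta$ is
obtained from the other by multiplying by the inverse of its covariance, which
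can be estimated by simulation. Approximating one is therefore as hard as
approximating the other.

\begin{cor}\label{cor:score}
In the setting of Theorem~\ref{thm:complete}, suppose that
$R^*:=\sup_{\|\theta-\theta_0\|\le\rho}\tr F_\theta^{-1}\le M/2$.
\begin{enumerate}
\item If $R\le\tr F_{\theta_0}^{-1}+\eta$, then the function $f$ of that theorem
satisfies $\E_{\theta_0}\|f-\E_{\theta_0}f-\psi_{\theta_0}\|^2\le2M\eta$.
\item Suppose that a procedure, given $\theta$ in the ball, approximates
$\psi_\theta$ in $L^2(p_\theta)$ to a sufficiently small error
$1/\poly(M,1/\eta)$. With this procedure in place of $\A$, the second part of the
theorem holds with $R^*+2\eta$ in place of $R+\eta$.
\end{enumerate}
\end{cor}

By~\eqref{eq:fisher}, the second part applies whenever the posterior can be
sampled and the score of $(x,h)$ is computable and has polynomially bounded
variance. This covers regular finite mixtures and hidden Markov models, as
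expected. The first part shows that an efficient estimator cannot avoid
computing this posterior expectation.

\section{Latent Variable Models with Binary Sources}\label{sec:models}

In both examples the latent vector $h$ is uniform on $\{\pm1\}^k$. The unknown
parameter is a matrix $B\in\R^{m\times k}$ with independent $\N(0,1/k)$ entries.
It is drawn once and shared by all samples.

\subsection{Independent Component Analysis}

For a constant $s>0$ and a small $\sigma>0$, we observe
\[
 x=\begin{pmatrix}u\\y\end{pmatrix}=Ah+z,\qquad
 A=\begin{pmatrix}I\\B\end{pmatrix},\qquad
 z\sim\N\left(0,\begin{pmatrix}s^2I&0\\0&\sigma^2I\end{pmatrix}\right).
\]
This is an instance of the ICA model of~\cite{AGHKT}, and a favorable one for
tensor methods. Every source has excess kurtosis $-2$, and for $m\le k$ the
singular values of $A$ lie in $[1,3]$ with high probability.

\subsection{A Mixed Membership Topic Model}

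There are $2k$ topics $(j,\alpha)$, with $j\in[k]$ and $\alpha=\pm1$. The
vocabulary has one anchor word for each topic and $2m$ common words
$(a,\beta)$, with $a\in[m]$ and $\beta=\pm1$. Fix $\ell\ge k+m$. Topic
$(j,\alpha)$ gives probability $k/\ell$ to its own anchor word, and probability
\[
 \Bigl(1-\frac k\ell\Bigr)\frac{1+\alpha\beta B_{aj}}{2m}
\]
to $(a,\beta)$. Outside an event of exponentially small probability, all
$|B_{aj}|\le1$ and these are probability vectors. The anchor words make them
linearly independent. A document has Poisson length with mean $\ell$, and mixes
the $k$ topics $(j,h_j)$ in equal proportions.

Given $h$, the word counts are independent Poisson variables. The anchor word of
$(j,h_j)$ has mean count $1$, so it reveals $h_j$ with probability $1-1/e$. The
count $N_{a,\beta}$ of $(a,\beta)$ has mean $\Lambda(1+\beta(Bh)_a/k)$, where
$\Lambda=(\ell-k)/(2m)$. Hence
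\[
 y_a:=\frac{k(N_{a,+}-N_{a,-})}{2\Lambda}
 \quad\text{has mean }(Bh)_a\text{ and variance }
 \sigma^2=\frac{k^2m}{\ell-k}.
\]

\subsection{The Common Form}

In each example an observation consists of \emph{direct views}
$u_1,\dots,u_k$ and \emph{mixed views} $w_1,\dots,w_m$, all independent given
$h$. The view $u_j$ is the output of a fixed channel with input $h_j$. Put
\[
 t_j=\E[h_j\mid u_j],\qquad v=\E(h_j-t_j)^2,\qquad\text{so that}\quad
 \E[tt^\top]=\E[ht^\top]=(1-v)I .
\]
For ICA, $t_j=\tanh(u_j/s^2)$. For the topic model, $v=1/e$. The view $w_a$ has
density $Q(\cdot\mid\xi)$ with $\xi=(Bh)_a$, where $Q$ may depend on $k$.

\begin{condition}[Views]\label{cond:views}
Both channels can be simulated, and $t$ computed, in polynomial time. Moreover:
\begin{enumerate}
\item There is a polynomial-time statistic $y=y(w)$ that, for $|\xi|\le k$, has
mean $\xi$, variance $\sigma^2\le1$, and
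$\E e^{\tau(y-\xi)/\sigma}\le e^{\tau^2}$ for $|\tau|\le1$.
\item There is a constant $c\ge1$ such that, for every interval $\mathcal J$,
\[
 \int\sup_{\xi\in\mathcal J}Q(w\mid\xi)\,dw\le\exp(k^c|\mathcal J|).
\]
\end{enumerate}
\end{condition}

The second item says that a mixed view has only polynomial resolution. For the
Gaussian channel the integral is $1+|\mathcal J|/(\sigma\sqrt{2\pi})$. For the
topic model we clip $\xi$ to $[-k,k]$. A Poisson probability with mean in
$[\lambda_-,\lambda_+]$ is at most $e^{\lambda_+-\lambda_-}$ times its value at
mean $\lambda_+$, so the integral is at most $\exp(2\Lambda|\mathcal J|/k)$. The
first item follows from the Gaussian and Poisson moment generating functions.
Thus both examples satisfy the condition when $1/\poly(k)\le\sigma\le1$.

\section{The Optimal Error in Polynomial Time}\label{sec:optimal}

\subsection{A Moment Estimator}

Since $\E[y\mid u]=Bt$, the parameter satisfies $\E[(y-Bt)t^\top]=0$. The
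empirical version of this equation gives
\begin{equation}\label{eq:mom}
 \bar B=\Bigl(\sum_{i=1}^ny_it_i^\top\Bigr)\Bigl(\sum_{i=1}^nt_it_i^\top\Bigr)^{-1},
\end{equation}
where $i$ indexes samples. We clip the entries to $[-1,1]$, and return $0$ if the
inverse does not exist. In the measurement error literature this is called
regression calibration~\cite{Carroll}. The next lemma includes the case $v=0$,
in which $t=h$.

\begin{lem}\label{lem:mom}
Fix $v\in[0,1)$ and assume the first item of Condition~\ref{cond:views}. Let
$k^2\le n\le\poly(k)$ and $v+\sigma^2\ge1/\poly(k)$. If $b$ and $\bar b$ are
corresponding rows of $B$ and $\bar B$, then as $k\to\infty$,
\[
 \E\Bigl(\frac{\|\bar b-b\|^2}{D}-1\Bigr)_+\to0,\qquad
 \text{where } D=\frac{k(v+\sigma^2)}{n(1-v)} .
\]
\end{lem}

\begin{proof}
Let $\eps=k^{-1/4}$. By Gaussian tail bounds and the matrix Chernoff inequality,
outside an event of negligible probability,
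\[
 \|b\|_\infty\le1,\qquad\|b\|^2\le1+\eps,\qquad
 \sum_it_it_i^\top\succeq(1-\eps)n(1-v)I .
\]
The exceptional event contributes negligibly because $\bar b$ is bounded.
Outside it,
\[
 \|\bar b-b\|\le\frac{\|Y\|}{(1-\eps)n(1-v)},\qquad
 Y=\sum_ir_it_i,
\]
where $r=y_a-b^\top t$ is the residual in this row. Fix $b$ satisfying the first
two bounds. Then $\E[r\mid u]=0$ and
$\E[r^2\mid u]=\sum_jb_j^2(1-t_j^2)+\sigma^2$. Since
$\E[(1-t_j^2)\|t\|^2]=vk(1-v)-\Var(t_j^2)$,
\[
 \E\|Y\|^2\le(1+\eps)\,nk(v+\sigma^2)(1-v).
\]
Also $\E[r^4\mid u]=O((v+\sigma^2)^2)$, with a constant depending on $v$. Hence
$\Gamma=\Cov(rt)$ has norm $O(v+\sigma^2)$, and
\[
 \Var\|Y\|^2=n\Var\|rt\|^2+2n(n-1)\tr\Gamma^2
 =O\bigl((v+\sigma^2)^2(nk^2+n^2k)\bigr).
\]
The standard deviation is $o(nk(v+\sigma^2))$, and the claim follows.
\end{proof}

\subsection{Optimality of the Moment Estimator}

Define the normalized error
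\[
 \err(\hat B)=\frac{n}{mk}\|\hat B-B\|_F^2 .
\]
Probabilities below are over $B$, the $n$ samples, and the estimator's coins.

\begin{thm}\label{thm:main}
Fix a direct channel with $v\in(0,1)$, and fix $\eta\in(0,1)$. There is
$\gamma=\gamma(v,\eta)>0$ with the following property. Assume
Condition~\ref{cond:views}, and let
\[
 m=\Bigl\lfloor\frac{\gamma k}{\ln k}\Bigr\rfloor,\qquad
 \frac1{\poly(k)}\le\sigma\le k^{-2-3/\gamma},\qquad
 \frac k{\sigma^2}\le n\le\poly(k),
\]
where the polynomials are arbitrary. Then the following hold as $k\to\infty$.
\begin{enumerate}
\item With probability $1-o(1)$, the moment estimator~\eqref{eq:mom} satisfies
\[
 \err(\bar B)\le(1+\eta)\frac v{1-v}.
\]
\item Under Assumption~\ref{ass:lwe}, every polynomial-time estimator $\hat B$
satisfies, for all large $k$ and with probability at least $1-\eta$,
\[
 \err(\hat B)\ge(1-\eta)\frac v{1-v}.
\]
\item There is an estimator $B^*$, running in time $2^k\poly(k)$, that with
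probability $1-o(1)$ satisfies
\[
 \err(B^*)\le(1+\eta)\sigma^2 .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The second part uses only
$n\ge k^2$, and it holds even if each row of $B$ is estimated with the other
rows revealed.

For ICA, $\sigma^2$ is the Cram\'er--Rao bound when the sources are observed, so
$B^*$ is statistically optimal. For the topic model, the polynomial-time error
is $(1\pm\eta)/(e-1)$ for every large polynomial $\ell$, while $B^*$ has error
about $k^2m/\ell$.

The mechanism is as follows. The mixed views determine $h$, and $B^*$ finds it by
exhaustive search. A polynomial-time algorithm cannot tell $B$ from a matrix for
which the mixed views say little about $h$. For such a matrix, a further mixture
$b^\top h$ behaves like $b^\top t$ plus Gaussian noise of variance $v$.
Estimating $b$ is then a linear regression with noise variance $v$ and design
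covariance $(1-v)I$, for which~\eqref{eq:mom} is optimal.

\section{Discussion}\label{sec:discussion}

\subsection{Dependence on the Condition Number}

Multiplying $y$ by $s/\sigma$ turns our ICA model into one with spherical noise,
whose mixing matrix has condition number $\kappa=\Theta(1/\sigma)$. The entries
of the lower block can then be estimated with squared error $O(1/n)$, but
polynomial-time estimators incur $\Omega(\kappa^2/n)$. Error bounds for moment
methods usually contain powers of a condition number. On these instances such a
factor is statistically unnecessary and computationally unavoidable.

We have treated the upper block of $A$ as known, which only strengthens the
lower bound. The estimator $B^*$ uses that block solely to obtain a preliminary
estimate of $B$ with entrywise error $\sigma$. Any consistent ICA method with
polynomial sample complexity could supply it instead.

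\subsection{Limitations}

Some complexity assumption is needed, because the search performed by $B^*$
takes polynomial time if $\mathrm{P}=\mathrm{NP}$. Our proof needs
$m=O(k/\log k)$ and polynomially small $\sigma$, and it does not decide whether
there is a gap at constant noise levels. It also needs latent variables that lie
on a lattice, so our topic model does not have a Dirichlet prior. For latent
Dirichlet allocation the posterior is log-concave when all Dirichlet parameters
are at least one. For smaller parameters, Corollary~\ref{cor:score} reduces the
question of efficiency in regular instances to average-case approximation of the
score, which we leave open.

\appendix

\section{Proofs for the Reduction}\label{app:complete}

We first turn a family of approximate influence functions into one bounded
calibrated function. We then analyze the one-step estimator, and finally extract
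such a family from $\A$. Set
\[
 \eps=\frac{\eta}{20M^{3/2}},\qquad L=\Bigl(\frac{3M^2}{\eps}\Bigr)^2,\qquad
 r=\min\Bigl\{\frac\rho2,\frac{\eps}{6ML^2}\Bigr\}.
\]
Given $\tilde\theta$, let $\nu$ be the density of
$\tilde\theta+r\omega/\sqrt p$, where the coordinates of $\omega$ are
independent with density $\cos^2(\pi\omega_j/2)$ on $[-1,1]$. It is supported
within distance $r$ of $\tilde\theta$, and
$\E_\nu\|\nabla\log\nu\|^2=\pi^2p^2/r^2$. Write $[g]$ for the projection of
$g\in\R^p$ onto the ball of radius $L$ about the origin.

\subsection{Truncation and the One-Step Estimator}

\begin{lem}\label{lem:trunc}
Let $\|\tilde\theta-\theta_0\|\le r$. Suppose that functions $g_\theta$, indexed
by the support of $\nu$, satisfy
\begin{equation}\label{eq:family}
 \E_\theta\|g_\theta\|^2\le R\le M,\qquad
 \bigl\|\E_{\theta\sim\nu}\E_\theta[g_\theta S_\theta^\top]-I\bigr\|\le\eps/3 .
\end{equation}
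Then $f(x)=\E_{\theta\sim\nu}[g_\theta(x)]$, the average of the projected
values, is $\eps$-calibrated, and $\E_{\theta_0}\|f\|^2\le R+\eps$.
\end{lem}

\begin{proof}
By H\"older's and Markov's inequalities, projecting $g_\theta$ changes
$\E_\theta(g_\theta S_\theta^\top)$ by at most
\[
 \E_\theta\bigl(\|g_\theta\|\,\|S_\theta\|\,\mathbf 1\{\|g_\theta\|>L\}\bigr)
 \le\sqrt R\cdot M\cdot(R/L^2)^{1/4}\le M^2/\sqrt L=\eps/3 .
\]
We have $\|\theta-\theta_0\|\le2r$, so both $\int|p_\theta-p_{\theta_0}|$ and
$\int\|\nabla p_\theta-\nabla p_{\theta_0}\|$ are at most $2Mr$. Replacing
$p_\theta$ by $p_{\theta_0}$ therefore changes
$\int[g_\theta]\nabla p_\theta^\top$ by at most $2LMr\le\eps/3$, and changes
$\int\|[g_\theta]\|^2p_\theta$ by at most $2L^2Mr\le\eps$. Now average over
$\nu$ and apply Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:onestep}
Suppose that $\|f\|\le L$ always, and that $f$ satisfies the conclusion of
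Lemma~\ref{lem:trunc} whenever $\|\tilde\theta-\theta_0\|\le r$. Let
$N_1=\lceil\tau N\rceil$ with $\tau=\eta/(40M)$. For
$N\ge\poly(M,1/\eta,1/\rho)$, the estimator~\eqref{eq:onestep} satisfies
$N\,\E_{\theta_0}\|\hat\theta-\theta_0\|^2\le R+4\eta/5$.
\end{lem}

\begin{proof}
Condition on the pilot, and let $\Delta=\|\tilde\theta-\theta_0\|$. If
$\Delta\le r$, Taylor's theorem for $\theta\mapsto\E_\theta f$ bounds the bias by
$\eps\Delta+LM\Delta^2/2$, and the variance is at most $(R+\eps)/N_2$. If
$\Delta>r$, the error is at most $\Delta+2L\le(1+2L/r)\Delta^2/r$. By the moment
bound on $\Delta$,
\[
 N\,\E\|\hat\theta-\theta_0\|^2\le(R+\eps)(1+4\tau)+\frac{2\eps^2M^2}{\tau}
 +\frac{\poly(L,M,1/r)}{\tau^2N}.
\]
The first term is at most $R+2\eta/5$ and the second equals $\eta/5$. The last is
at most $\eta/5$ for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

Permute the inputs of $\A$ at random, and project its output onto the ball of
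radius $r$ about $\tilde\theta$. Neither step increases its risk on the support
of $\nu$. Define
\[
 \mu(\theta)=\E_\theta\A,\qquad
 g_\theta(x)=n\bigl(\E_\theta\A(x,x_2,\dots,x_n)-\mu(\theta)\bigr).
\]
Suppose that $\|\tilde\theta-\theta_0\|\le r$. The sum
$n^{-1}\sum_ig_\theta(x_i)$ is the orthogonal projection of $\A-\mu(\theta)$ onto
sums of functions of single observations. Hence
\[
 \E_\theta\|g_\theta\|^2\le n\,\E_\theta\|\A-\mu(\theta)\|^2\le R .
\]
The Jacobian of $\mu$ is
$\sum_i\E_\theta(\A\,S_\theta(x_i)^\top)=\E_\theta(g_\theta S_\theta^\top)$.
Integrating by parts against $\nu$ gives
\[
 \bigl\|\E_\nu\E_\theta(g_\theta S_\theta^\top)-I\bigr\|
 =\bigl\|\E_\nu\bigl((\mu(\theta)-\theta)\nabla\log\nu(\theta)^\top\bigr)\bigr\|
 \le\sqrt{\frac Rn}\cdot\frac{\pi p}{r}.
\]
This is at most $\eps/3$ for $n\ge n_0$. So~\eqref{eq:family} holds, and both
lemmas apply.

It remains to evaluate $f$. Draw $J$ values of $\theta$ from $\nu$. For each,
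estimate the two expectations in $g_\theta(x)$ from $J$ simulated runs of $\A$,
project onto the ball of radius $L$, and then average over the draws. The
projection is a contraction, and the output of $\A$ lies in a ball of radius
$r$. The root mean square error is therefore $O((L+n)/\sqrt J)$ for every $x$.
Taking $\tilde\theta=\theta_0$ proves the first part.

For the second part, also estimate $\E_{\tilde\theta}f$ from $J$ simulated
points. Altogether this changes~\eqref{eq:onestep} by $O((L+n)/\sqrt J)$ in
$L^2$. A suitable $J=\poly(n,N)$ then adds at most $\eta/5$ to the bound of
Lemma~\ref{lem:onestep}. \qed

\subsection{Proof of Corollary~\ref{cor:score}}

For the first part, with all quantities taken at $\theta_0$,
\[
 \E\|f-\E f-\psi\|^2=\tr\Cov f-2\tr\bigl(\E(fS^\top)F^{-1}\bigr)+\tr F^{-1}
 \le2\eta+2\eta\tr F^{-1}\le2M\eta .
\]
For the second, let $g_\theta$ approximate $\psi_\theta$ to error $\eps/(3M)$,
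regarding the coins of the procedure as part of the observation. Since
$\E_\theta(\psi_\theta S_\theta^\top)=I$, condition~\eqref{eq:family} holds with
$R=R^*+\eps$. The rest of the preceding proof applies, with no inner simulation
needed. \qed

\section{Analysis of Models with Binary Sources}\label{app:main}

The lower bound has four steps. Appendix~\ref{app:lossy} constructs matrices
that look Gaussian but whose mixed views reveal little.
Appendix~\ref{app:replica} shows that, for such a matrix, the residuals of two
draws from the posterior are nearly orthogonal. Appendix~\ref{app:info} deduces
a sharp bound on the Fisher information about one more row.
Appendix~\ref{app:row} turns this into a bound on the estimation error.
Appendix~\ref{app:assemble} then proves Theorem~\ref{thm:main}.

\subsection{Lossy Matrices}\label{app:lossy}

For a matrix $B'$ with $m'$ rows, let $p(w\mid h)$ be the joint density of its
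mixed views, and define
\[
 Z(B')=\int\max_hp(w\mid h)\,dw .
\]
The logarithm of $Z(B')$ is known as the maximal leakage~\cite{IWK}.

\begin{lem}\label{lem:lossy}
Fix $\gamma>0$ and let $m'\le\gamma k/\ln k$. Under Assumption~\ref{ass:lwe} and
Condition~\ref{cond:views}, there is a random $B'\in\R^{m'\times k}$ such that:
\begin{enumerate}
\item polynomial-size circuits have negligible advantage in distinguishing $B'$
from a matrix of independent $\N(0,1/k)$ entries;
\item $Z(B')\le e^{3\gamma k}$ with probability $1-o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c$ be as in Condition~\ref{cond:views}. Apply Assumption~\ref{ass:lwe} with
$d=\lceil\sqrt k\rceil$ and noise of standard deviation
$d^{-2c-2}\le k^{-c-1}$. Let
\[
 U=CT/q+E\bmod1,
\]
where $C\in\Z_q^{m'\times d}$ and $T\in\Z_q^{d\times k}$ are uniform and $E$ has
independent noise entries. Replacing the $k$ columns one at a time shows that
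$U$ is indistinguishable from a uniform matrix.

Independently for each entry, draw $G_{aj}$ from $U_{aj}+\Z$ with probability
proportional to $\exp(-G_{aj}^2/(2k))$, and set $B'=G/k$. By Poisson summation,
the normalizing constant is $\sqrt{2\pi k}\,(1\pm e^{-\Omega(k)})$, uniformly in
$U_{aj}$. A uniform $U_{aj}$ would thus give a $G_{aj}$ within
$e^{-\Omega(k)}$ of $\N(0,k)$ in total variation. The sampling takes polynomial
time, so the first claim follows.

With probability $1-o(1)$, all $|G_{aj}|\le k$ and all $|E_{aj}|\le k^{-c}/2$.
Modulo $\Z^{m'}$, the vector $(G-E)h$ depends only on $Th\bmod q$, so it lies in
one of $q^d$ cosets. Its entries are at most $k^2+1$ in absolute value. As $h$
varies, it therefore takes at most $q^d(2k^2+3)^{m'}$ values. Consequently the
vectors $B'h$ are covered by that many cubes of side $k^{-c}$. By
Condition~\ref{cond:views}, each cube contributes at most $e^{m'}$ to $Z(B')$.
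Hence
\[
 \ln Z(B')\le d\ln q+m'\bigl(1+\ln(2k^2+3)\bigr)\le(2\gamma+o(1))k .\qedhere
\]
\end{proof}

The leading term of this bound does not depend on $c$. This is why $\gamma$ can
be chosen before the noise level.

\subsection{Two Draws from the Posterior}\label{app:replica}

Fix $B'$, and let $W=(u,w)$ consist of the direct views and the mixed views of
$B'$. Let $h'$ be a second, independent draw from the law of $h$ given $W$. Put
\[
 \zeta=\frac{h-t}{\sqrt k},\qquad\zeta'=\frac{h'-t}{\sqrt k}.
\]
Call the pair \emph{$\lambda$-typical} if $\|\zeta\|^2$ and $\|\zeta'\|^2$ are
within $\lambda$ of $v$, and $|\zeta^\top\zeta'|\le\lambda$.

\begin{lem}\label{lem:replica}
If $Z(B')\le e^{\lambda^2k/16}$, then the pair fails to be $\lambda$-typical with
probability at most $6e^{-\lambda^2k/16}$.
\end{lem}

\begin{proof}
Each squared norm is an average of $k$ independent variables in $[0,4]$ with
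mean $v$. By Hoeffding's inequality, it deviates by more than $\lambda$ with
probability at most $2e^{-\lambda^2k/8}$.

Let $\mathcal E$ be the event $|\zeta^\top\zeta'|>\lambda$. Given $u$, the joint
density of $(w,h,h')$ is $P(h'\mid u)\,p(w\mid h')\,P(h\mid u,w)$. Therefore
\[
 P(\mathcal E\mid u)\le\int\Bigl(\max_{h''}p(w\mid h'')\Bigr)
 \sum_hP(h\mid u,w)\sum_{h'}P(h'\mid u)\mathbf 1_{\mathcal E}\;dw .
\]
Under $P(\cdot\mid u)$, the coordinates of $h'$ are independent with means
$t_j$. For every fixed $h$, Hoeffding's inequality bounds the innermost sum by
$2e^{-\lambda^2k/8}$. Thus $P(\mathcal E)\le2Z(B')e^{-\lambda^2k/8}$.
\end{proof}

\subsection{The Information in One More Row}\label{app:info}

Let $g\sim\N(0,I_k)$ and $z\sim\N(0,1)$ be independent of each other and of
$(h,W)$. The new row is $b=g/\sqrt k$, and we observe $y=b^\top h+\sigma_0z$. Let
$p(g,y)$ be the density of $y$ given $g$ and $W$, and define
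\[
 \mathcal I=\E_{g,W}\int\frac{\|\nabla_gp\|^2}{p}\,dy,\qquad
 \mathcal I_0=\E_{g,W}\int\frac{(\partial_yp)^2}{p}\,dy .
\]
The law of $W$ does not depend on $g$. So $\mathcal I$ is the average trace of
the Fisher information about $g$ in the observation $(W,y)$.

\begin{lem}\label{lem:identity}
$\mathcal I=(1+\sigma_0^2)\,\mathcal I_0-1$.
\end{lem}

\begin{proof}
Let $\phi$ be the density of $\N(0,\sigma_0^2)$, so that
$p=\sum_hP(h\mid W)\,\phi(y-g^\top h/\sqrt k)$. Since $\|h\|^2=k$, we have
$\Delta_gp=\partial_y^2p$. The identity
$x\phi'(x)=-\phi(x)-\sigma_0^2\phi''(x)$ gives
$g^\top\nabla_gp=-\partial_y(yp)-\sigma_0^2\partial_y^2p$. Hence
\[
 \Delta_gp-g^\top\nabla_gp=(1+\sigma_0^2)\,\partial_y^2p+\partial_y(yp).
\]
Multiply by $-\log p$, integrate in $y$, and average over $g$ and $W$. Gaussian
integration by parts turns the left side into $\mathcal I$. Integration by parts
in $y$ turns the right side into
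$(1+\sigma_0^2)\mathcal I_0+\E\int y\,\partial_yp\,dy$, and the last integral is
$-1$. There are no boundary terms, because $\log p$ and its derivatives grow
polynomially while the weights have Gaussian decay.
\end{proof}

That a random projection of $\zeta$ is nearly Gaussian is the phenomenon studied
by Diaconis and Freedman~\cite{DF}. We need it in the stronger sense of Fisher
information, with very little smoothing.

\begin{lem}\label{lem:gauss}
For every $v\in(0,1)$ and $\delta>0$ there is $\lambda>0$ with the following
property. If $\sigma_0\le\lambda$, and the pair $(\zeta,\zeta')$ fails to be
$\lambda$-typical with probability at most $\lambda\sigma_0^{10}$, then
$\mathcal I_0\le1/v+\delta$.
\end{lem}

\begin{proof}
It suffices to show that $\mathcal I_0\to1/v$ along any sequence of instances
that satisfy the hypotheses with $\lambda\to0$. We may assume $\lambda\le v/4$.
Constants $C$ below depend only on $v$.

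Translating $y$ by $b^\top t$ does not change $\mathcal I_0$. We may thus let
$p(x)$ denote the density of $X=g^\top\zeta+\sigma_0z$ given $(g,W)$. Let $\chi$
be its characteristic function. With $X'=g^\top\zeta'+\sigma_0z'$ for an
independent copy $z'$ of $z$,
\[
 \E|\chi^{(j)}(\omega)|^2=\E\bigl[(XX')^je^{i\omega(X-X')}\bigr],\qquad j=0,1,2.
\]
Given $(\zeta,\zeta')$, the pair $(X,X')$ is a centered Gaussian vector. Its
covariance is bounded, since $\|\zeta\|,\|\zeta'\|\le2$. The conditional
expectation on the right is a derivative of its characteristic function, and has
absolute value at most
\[
 C(1+|\omega|)^{2j}e^{-V\omega^2/2},\qquad V=\|\zeta-\zeta'\|^2+2\sigma_0^2 .
\]
For a typical pair $V\ge2v-4\lambda\ge v$, and in all cases $V\ge2\sigma_0^2$.
Therefore
\begin{equation}\label{eq:chi}
 \bigl(\E|\chi^{(j)}(\omega)|^2\bigr)^{1/2}\le C(1+|\omega|)^j
 \Bigl(e^{-v\omega^2/4}+\sqrt\lambda\,\sigma_0^5e^{-\sigma_0^2\omega^2/2}\Bigr).
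\end{equation}

\emph{A dominating function.} Let $\Xi=\sup_x(1+x^2)(p(x)+|p''(x)|)$. By Fourier
inversion,
\[
 \Xi\le C\int(1+\omega^2)\bigl(|\chi|+|\chi'|+|\chi''|\bigr)\,d\omega .
\]
Minkowski's inequality and~\eqref{eq:chi} give $\E\,\Xi^2\le C$. We now use
Glaeser's argument for non-negative functions~\cite{Glaeser}. Let $K$ be the
maximum of $|p''|$ on $[x-1,x+1]$. Since $p(x\pm a)\ge0$, Taylor's theorem gives
$|p'(x)|\le p(x)/a+aK/2$ for $0<a\le1$. The choice $a=\sqrt{p(x)/(p(x)+K)}$
yields
\begin{equation}\label{eq:dom}
 \frac{p'(x)^2}{p(x)}\le\frac94\bigl(p(x)+K\bigr)\le\frac{C\,\Xi}{1+x^2}.
\end{equation}

\emph{Convergence.} For each $\omega$,
\[
 \E\bigl|\chi(\omega)-e^{-v\omega^2/2}\bigr|^2
 =\E e^{-V\omega^2/2}
 -2e^{-v\omega^2/2}\,\E e^{-(\|\zeta\|^2+\sigma_0^2)\omega^2/2}
 +e^{-v\omega^2}\to0 .
\]
Using bounded convergence on compact intervals and~\eqref{eq:chi} outside them,
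\[
 \E\int(1+|\omega|)\,\bigl|\chi(\omega)-e^{-v\omega^2/2}\bigr|\,d\omega\to0 .
\]
So $p$ and $p'$ converge uniformly, in probability, to the $\N(0,v)$ density
$\phi_v$ and its derivative. For each $x$, the ratio $p'(x)^2/p(x)$ then
converges in probability to $\phi_v'(x)^2/\phi_v(x)$. By~\eqref{eq:dom} it is
bounded in $L^2$, so its expectation converges too. These expectations are at
most $C/(1+x^2)$. Dominated convergence in $x$ gives
$\mathcal I_0\to\int\phi_v'^2/\phi_v=1/v$.
\end{proof}

\subsection{The Error in One Row}\label{app:row}

From now on, let $D=kv/(n(1-v))$. The next lemma makes no computational
restriction.

\begin{lem}\label{lem:row}
For every $v\in(0,1)$ and $\eps>0$ there is $\gamma>0$ with the following
property. Assume Condition~\ref{cond:views}, and let $k^2\le n\le\poly(k)$.
Suppose that $B$ consists of a fixed known matrix $B'$ with
$Z(B')\le e^{3\gamma k}$, together with one row $b\sim\N(0,I/k)$. Then every
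estimator $\hat b$ satisfies
\[
 \E\Bigl(1-\frac{\|\hat b-b\|^2}{D}\Bigr)_+\le\eps+o(1),
\]
where the $o(1)$ term is uniform over $B'$ and $\hat b$.
\end{lem}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:gauss} with $\delta=\eps(1-v)/v$. Set
$\gamma=\lambda^2/48$ and $\sigma_0=e^{-\sqrt k}$.

Condition~\ref{cond:views} bounds the total variation distance between
$Q(\cdot\mid\xi)$ and $Q(\cdot\mid\xi')$ by $\exp(k^c|\xi-\xi'|)-1$. The mixed
view of the row $b$ can therefore be simulated from $y=b^\top h+\sigma_0z$ by
drawing from $Q(\cdot\mid y)$, with negligible total error over the $n$ samples.
As the quantity in the lemma lies in $[0,1]$, we may assume that the data
$\mathcal D$ consist of $n$ copies of $(W,y)$ and the estimator's coins.

For large $k$ we have $6e^{-\lambda^2k/16}\le\lambda\sigma_0^{10}$.
Lemmas~\ref{lem:replica}, \ref{lem:identity}, and~\ref{lem:gauss} then give
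\begin{equation}\label{eq:info}
 \mathcal I\le(1+\eps)\frac{1-v}{v}+o(1).
\end{equation}

Let $H$ denote differential entropy. Stam's inequality states that a smooth
density $f$ on $\R^k$ has
$H(f)\ge\frac k2\ln\bigl(2\pi ek/\!\int\|\nabla f\|^2/f\bigr)$; see~\cite{DCT}.
Apply it to the posterior of $b$. The gradient of the log posterior is the sum
of the score of the prior and the $n$ scores of the samples. These terms are
orthogonal, so its mean squared norm is $k^2+nk\,\mathcal I$. By Jensen's
inequality,
\begin{equation}\label{eq:ent1}
 H(b\mid\mathcal D)\ge\frac k2\ln\frac{2\pi e}{k+n\mathcal I}.
\end{equation}
This is Efroimovich's entropic form of the van Trees
inequality~\cite{Efroimovich}.

To obtain a statement about typical errors, we compare $\hat b$ with the moment
estimator $\bar b$ computed from $\mathcal D$. Let $L_1=\|\hat b-b\|^2$ and
$L_2=\|\bar b-b\|^2$. Revealing which of these is smaller lowers the conditional
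entropy by at most $\ln2$. Subtracting the better estimate, and using that
Gaussians maximize entropy for a given second moment, we get
\begin{equation}\label{eq:ent2}
 H(b\mid\mathcal D)\le\ln2+\frac k2\ln\frac{2\pi e\,\E\min\{L_1,L_2\}}{k}.
\end{equation}
Combining \eqref{eq:info}, \eqref{eq:ent1}, and~\eqref{eq:ent2},
\[
 \E\min\{L_1,L_2\}\ge\frac{4^{-1/k}\,k}{k+n\mathcal I}\ge(1-\eps-o(1))D .
\]
On the other hand,
\[
 \min\{L_1,L_2\}\le D+(L_2-D)_+-(D-L_1)_+ .
\]
Lemma~\ref{lem:mom}, applied to the Gaussian channel with variance
$\sigma_0^2$, gives $\E(L_2-D)_+=o(D)$. Hence
$\E(D-L_1)_+\le(\eps+o(1))D$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:assemble}

Choose $\gamma$ from Lemma~\ref{lem:row} with $\eps=\eta^2/2$.

\emph{Part 1.} Average Lemma~\ref{lem:mom} over the rows, use $\sigma\to0$, and
apply Markov's inequality.

\emph{Part 2.} Given a polynomial-time estimator $\hat B$, consider the following
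test on a matrix $B'$ with $m-1$ rows. It inserts a fresh row $b\sim\N(0,I/k)$
at a uniformly random position, simulates $n$ samples from the resulting model,
and runs the estimator. If $\hat b$ is the estimate of the inserted row, the
test accepts with probability $(1-\|\hat b-b\|^2/D)_+$.

When $B'$ is the matrix of Lemma~\ref{lem:lossy}, the test accepts with
probability at most $\eps+o(1)$, by Lemma~\ref{lem:row}. The test runs in
polynomial time, so the same bound holds when $B'$ is Gaussian. In that case the
full matrix has the law of $B$ and is independent of the chosen position. By
convexity,
\[
 \E\Bigl(1-\frac{1-v}{v}\err(\hat B)\Bigr)_+
 \le\frac1m\sum_{a=1}^m\E\Bigl(1-\frac{\|\hat B_a-B_a\|^2}{D}\Bigr)_+
 \le\frac{\eta^2}2+o(1),
\]
where $B_a$ is row $a$. By Markov's inequality, the event
$\err(\hat B)<(1-\eta)v/(1-v)$ has probability at most $\eta/2+o(1)$.

\emph{Part 3.} The estimator computes
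\[
 \tilde B=\frac1{n(1-v)}\sum_iy_it_i^\top,\qquad
 \hat h_i=\operatorname*{arg\,min}_{h\in\{\pm1\}^k}\|y_i-\tilde Bh\|_\infty ,
\]
and returns~\eqref{eq:mom} with $\hat h_i$ in place of $t_i$. We claim that, with
probability $1-o(1)$, every $\hat h_i$ equals the latent vector $h_i$ of sample
$i$.

With probability $1-o(1)$, the entries of $B$ lie in $[-1,1]$ and its rows have
norm at most $2$. Given such a $B$, the entries of $yt^\top/(1-v)$ have the
entries of $B$ as their means, and have bounded sub-exponential norm. Since
$n\sigma^2\ge k$, Bernstein's inequality shows that all entries of $\tilde B-B$
are at most $\sigma$ in absolute value, with probability $1-e^{-\Omega(k)}$. With
the same probability, Condition~\ref{cond:views} gives
$\|y_i-Bh_i\|_\infty\le\sigma k$ for all $i$. On these events $h_i$ has residual
at most $2\sigma k$, hence so does $\hat h_i$, and therefore
\[
 \|B(\hat h_i-h_i)\|_\infty\le4\sigma k .
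\]
Now fix a non-zero $\delta\in\{0,\pm2\}^k$. The coordinates of $B\delta$ are
independent Gaussians with variance at least $4/k$, so
\[
 P\bigl(\|B\delta\|_\infty\le4\sigma k\bigr)\le(2\sigma k^{3/2})^m
 \le k^{-3m/\gamma}=e^{-(3-o(1))k}.
\]
A union bound over the fewer than $3^k$ choices of $\delta$ proves the claim.

Thus, with probability $1-o(1)$, the estimator $B^*$ coincides with the
estimator of Lemma~\ref{lem:mom} for $t=h$ and $v=0$. That lemma gives
$\err(B^*)\le(1+\eta)\sigma^2$ with probability $1-o(1)$. \qed

\end{document}
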